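\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{mdef}{Definition}
\newtheorem{example}{Example}

\newcommand{\af}{\mathfrak{A}}
\newcommand{\att}{\mathit{Att}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\naf}{\mathtt{not}\ }
\newcommand{\un}{\mathbf{u}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\clash}{\mathit{clash}}
\newcommand{\Yes}{\mathrm{Yes}}
\newcommand{\No}{\mathrm{No}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\UPp}{\mathrm{UP/poly}}
\newcommand{\NPp}{\mathrm{NP/poly}}

\title{On the Size of Faithful Translations\\ from Logic Programming to SETAF}
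\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alc\^antara, Cordeiro and S\'a proved that every Normal Logic Program (NLP) has a framework with sets of attacking arguments (SETAF) whose labellings match its models one-to-one under five semantics. Their SETAF can be exponentially large. We ask whether polynomial size can be reached when arbitrary auxiliary arguments are allowed and a labelling is read by restricting it to the atoms. We prove that it can be reached for all programs if and only if $\coNP\subseteq\UPp$, an inclusion that would collapse the polynomial hierarchy. The obstacle is the combination of partial stable, regular and $L$-stable models. If any one of these is left out, the other four semantics are matched one-to-one by an ordinary Dung framework computable in polynomial time. We also show that, for every $d\ge1$, atomic programs with at most $d+1$ literals per body have one-to-one translations of linear size with attacks by $d+1$ arguments, but need superpolynomial size with attacks by $d$ arguments, unless the same inclusion holds.
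\end{abstract}

\noindent\textbf{Keywords:} Abstract Argumentation, SETAF, Logic Programming Semantics, Succinctness

\section{Introduction}\label{s:intro}

Logic programming and abstract argumentation have been compared ever since \citet{dung95} introduced Abstract Argumentation Frameworks (AAFs). The comparison pairs five semantics on each side. The partial stable, well-founded, regular, stable and $L$-stable models of a Normal Logic Program (NLP) are the counterparts of the complete, grounded, preferred, stable and semi-stable labellings of a framework.

The last pair is the difficult one. \citet{caminada15} showed that the usual instantiation of an NLP as an AAF respects the first four pairs and fails on the fifth. \citet{alcantara24} obtained all five by moving to frameworks with sets of attacking arguments (SETAFs) \citep{nielsen06}. Their translation, found independently by \citet{konig22}, comes with mutually inverse maps between complete labellings and partial stable models. They conclude that the two formalisms are in essence the same.

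That translation can be exponential, for two reasons: it unfolds positive bodies, which is known to be costly \citep{brass01}, and it lists minimal hitting sets. Auxiliary symbols often remove such costs. With them, positive bodies can be eliminated in polynomial size under stable semantics \citep{janhunen06}, and flat assumption-based frameworks can be instantiated with polynomially many arguments \citep{lehtonen23}. It is natural to expect that the equivalence between NLPs and SETAFs can be made polynomial in the same way.

In this paper, we show that it cannot, unless the polynomial hierarchy collapses. We say that a framework \emph{captures} a semantics of a program if restriction to the atoms is a bijection from the corresponding labellings to the models. This is the usual notion of faithfulness \citep[Definition~5]{dvorak11}, stated for labellings. Nothing else is required: the auxiliary arguments are unconstrained, and the translation need not be modular or efficiently computable. Our results are the following.

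\begin{itemize}
\item Polynomial-size SETAFs capturing the partial stable, regular and $L$-stable semantics exist for all NLPs if and only if $\coNP\subseteq\UPp$ (Theorem~\ref{t:main}). If unsatisfiability needs nondeterministic circuits of size $2^{n^{\Omega(1)}}$, then some programs $P$ need SETAFs of size $2^{\|P\|^{\Omega(1)}}$ (Theorem~\ref{t:exp}).
\item If any one of these three semantics is left out, the other four are captured by an AAF computable in polynomial time (Theorem~\ref{t:two}). Assuming $\coNP\not\subseteq\UPp$, this settles all $32$ combinations of the five semantics.
\item Under the same assumption, each additional argument allowed in an attack gives a superpolynomial saving in capturing the three semantics, already for Redundancy-Free Atomic Logic Programs (Theorem~\ref{t:arity}). In particular, no polynomial-size translation to AAFs repairs the failure found by \citet{caminada15} while remaining one-to-one.
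\end{itemize}

The closest negative results we know are of a different kind. The size bound of \citet{lifschitz06} for translating programs into formulas forbids new atoms. The hierarchy of collective attacks of \citet{dvorak19} compares extensions exactly, without projection. The impossibility results of \citet{dvorak11} concern one pair of semantics at a time. Here each semantics taken alone has an efficient translation, so a comparison of reasoning complexities cannot give the bound.

Our proof has two steps. A counting argument shows that the labellings of a small SETAF must fail one of a short list of comparisons. We then make the existence of certain models depend on the satisfiability of formulas, so that a failed comparison reveals information about a formula without using a solution of it.

Section~\ref{s:prelim} fixes the definitions and Section~\ref{s:upper} gives the translations. Section~\ref{s:lower} presents the lower bound, and Section~\ref{s:arity} adapts it to bounded attacks. Section~\ref{s:concl} discusses what remains open. All proofs are in Appendix~\ref{s:proofs}.

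\section{Preliminaries}\label{s:prelim}

We write $[k]=\{1,\dots,k\}$. Labellings and interpretations are both treated as maps into $\{1,0,\un\}$, read as $\mathtt{in},\mathtt{out},\mathtt{undec}$ or as true, false, undefined. The connectives are Kleene's: $\wedge$ and $\vee$ are minimum and maximum for $0<\un<1$, and $\neg$ exchanges $0$ and $1$ and fixes $\un$. The set $\dec L$ of \emph{decided} elements consists of those whose value is not $\un$, and $L$ is \emph{total} if all elements are decided. We write $L\sqsubseteq L'$ if $L'$ agrees with $L$ on $\dec L$.

The connectives are $\sqsubseteq$-monotone. If an operator $\Phi$ is $\sqsubseteq$-monotone and $L\sqsubseteq\Phi(L)$, then the iterates of $\Phi$ on $L$ increase to the least fixed point above $L$.

\subsection{SETAF}

\begin{mdef}[\citealp{nielsen06,flouris19}]
A \emph{SETAF} is a pair $\af=(\mathcal A,\att)$, where $\mathcal A$ is a finite set of arguments and $\att(a)$ is, for each $a\in\mathcal A$, a family of nonempty subsets of $\mathcal A$, the \emph{attacks} on $a$. It is an \emph{AAF} if all attacks are singletons. A labelling is \emph{complete} if it is a fixed point of
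\[
\Gamma(L)(a)=\neg\bigvee_{\mathcal B\in\att(a)}\ \bigwedge_{b\in\mathcal B}L(b).
\]
Among the complete labellings, the \emph{grounded} one is the $\sqsubseteq$-least, the \emph{preferred} ones are the $\sqsubseteq$-maximal, the \emph{stable} ones are the total, and the \emph{semi-stable} ones are those with $\subseteq$-maximal $\dec L$.
\end{mdef}

The size $\|\af\|$ is the number of arguments plus the sum of the cardinalities of the attacks. Deleting non-minimal attacks does not change $\Gamma$, so it does not matter whether they are allowed.

\subsection{Logic Programs and Semantics}

An NLP $P$ is a finite set of rules $c\leftarrow a_1,\dots,a_p,\naf b_1,\dots,\naf b_q$. Its set of atoms is $\HB_P$, and its size $\|P\|$ is the number of atom occurrences. It is \emph{atomic} if $p=0$ in every rule. It is a \emph{Redundancy-Free Atomic Logic Program} (RFALP) if, in addition, every atom heads a rule and no body properly contains the body of a rule with the same head.

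\begin{mdef}[\citealp{przymusinski90,eiter97}]\label{d:nlp}
For an interpretation $M$, let $J_0$ be constantly $0$, and let
\[
J_{\ell+1}(c)=\bigvee\Bigl(\bigwedge_iJ_\ell(a_i)\wedge\bigwedge_j\neg M(b_j)\Bigr),
\]
where the disjunction ranges over the rules with head $c$. The sequence is constant from $\ell=|\HB_P|$ on. Its limit $\Omega_P(M)$ is the least model of the reduct of $P$ by $M$. The \emph{partial stable} models are the fixed points of $\Omega_P$. Among them, the \emph{well-founded} one is the $\sqsubseteq$-least, the \emph{regular} ones are the $\sqsubseteq$-maximal, the \emph{stable} ones are the total, and the \emph{$L$-stable} ones are those with $\subseteq$-maximal $\dec M$.
\end{mdef}

\citet{alcantara24} compare the sets of elements with value $1$ where we use $\sqsubseteq$. The definitions agree, since in a fixed point that set determines the elements with value $0$ monotonically.

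\subsection{Translations and Circuits}

\begin{mdef}\label{d:capture}
A SETAF $(\mathcal A,\att)$ \emph{captures} one of the five semantics of $P$ if $\HB_P\subseteq\mathcal A$ and restriction to $\HB_P$ is a bijection from the labellings of the corresponding semantics to the models. It is \emph{faithful} for $P$ if it captures all five.
\end{mdef}

The SETAF of \citet{alcantara24} omits the atoms that have no derivation. It is faithful once these are added as targets of a new unattacked argument.

A nondeterministic Boolean circuit is \emph{unambiguous} if every input has at most one accepting guess. By $\UPp$ we mean the class of languages with unambiguous circuits of polynomial size. Clearly $\mathrm{P/poly}\subseteq\UPp\subseteq\NPp$. We use two published results.

\begin{itemize}
\item If $\coNP\subseteq\NPp$, then the polynomial hierarchy collapses to its third level and is contained in $\NPp=\coNP/\mathrm{poly}$ \citep{yap83}.
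\item There is a randomised polynomial-time map that sends every unsatisfiable formula to an unsatisfiable formula, and every satisfiable formula of length $n$, with probability $\Omega(1/n)$, to a formula with exactly one solution \citep{valiant86}.
\end{itemize}

\section{From NLP to AAF}\label{s:upper}

In an AAF, the label of an argument is the negated disjunction of the labels of its attackers. Auxiliary arguments can therefore evaluate any circuit in Kleene's logic, including one for $\Omega_P$. The difficulty is that they also count when decided sets are compared.

\begin{example}[\citealp{caminada15}]
The program
\[
\begin{array}{lll}
a\leftarrow\naf b\qquad & c\leftarrow\naf a,\naf c\qquad & d\leftarrow\naf d\\
b\leftarrow\naf a & c\leftarrow\naf c,\naf d & e\leftarrow\naf b,\naf e
\end{array}
\]
has two regular models. The first makes $a$ true and decides $\{a,b\}$. The second makes $b$ true and decides $\{a,b,e\}$, so only the second is $L$-stable. An auxiliary argument for the body $\naf a,\naf c$ is decided in the first model and not in the second. Both labellings then become semi-stable.
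\end{example}

The evaluation of $\Omega_P$ thus loses the $L$-stable semantics. We can choose to lose either of two other semantics instead.

\begin{theo}\label{t:two}
Let $\sigma$ be the partial stable, the regular or the $L$-stable semantics. From an NLP one can compute in polynomial time an AAF that captures its four semantics other than $\sigma$.
\end{theo}

When regular models are left out, the AAF guesses a two-valued description of a model and checks it. When partial stable models are left out, the AAF has one copy of its checking circuit for each possible number of decided atoms. It uses the copy for the current number and decides every argument of the earlier copies.

The first of these two constructions becomes faithful if each model can be tied, with a unique certificate, to a regular model above it.

\begin{prop}\label{p:collapse}
Every NLP $P$ has a faithful AAF of size $2^{O(|\HB_P|)}$. If $\coNP\subseteq\UPp$, it has one of size $\|P\|^{O(1)}$.
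\end{prop}

An unconditional superpolynomial lower bound would therefore prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. The next section proves the converse of the second statement.

\section{From SETAF to Certificates of Unsatisfiability}\label{s:lower}

\subsection{Program Construction}

Our programs have inputs $x_i$, a \emph{core} that computes a function of the inputs, and \emph{locks} that control which values the inputs can take. Each input has a companion $\bar x_i$, whose value will always be $\neg x_i$.

\begin{mdef}[Core]
A \emph{core} on a finite set $I$ is a set of rules whose heads are \emph{core atoms}, including an atom $c$, and whose bodies consist of core atoms and literals $\naf\bar x_i$ with $i\in I$. For $x\in\{1,0,\un\}^I$, let $f(x)$ be the value of $c$ in the least model when each $\naf\bar x_i$ has value $x_i$. We require that all core atoms have value $1$ whenever $f(x)=1$.
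\end{mdef}

For $k\ge2$, the core $Q_k$ has $I=[k^2]\times[2k]\times[k^2]\times[k]$ and the following rules, for all $a,b,e$:
\[
q_{ab}\leftarrow\naf\bar x_{abe1},\dots,\naf\bar x_{abek}\qquad\quad
c\leftarrow q_{a1},\dots,q_{a,2k}\qquad\quad
q_{ab}\leftarrow c.
\]
By distributivity, its least model is given by
\[
c=f(x)=\bigvee_a\bigwedge_b\bigvee_e\bigwedge_tx_{abet},\qquad
q_{ab}=f(x)\vee\bigvee_e\bigwedge_tx_{abet}.
\]
The rules $q_{ab}\leftarrow c$ thus erase the intermediate results whenever $c$ is true.

We encode formulas as bit strings, with padding allowed. Let $U_m(\varphi,w)$ be a polynomial-size circuit testing whether $w\in\{0,1\}^m$ is a solution of $\varphi\in\{0,1\}^m$, with the unused bits of $w$ equal to $0$. Let $\Yes_m$ be the set of formulas with exactly one solution, and $\No_m$ the set of those with none. We take $m$ large enough for both to be nonempty.

\begin{mdef}[Locked Program]\label{d:locked}
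Let $Q$ be a core on $I$, and let $K=\{\pi_{iv},\beta_{iv}\mid i\in I,\ v\in\{0,1\}\}$ be a set of \emph{locks}. The program $P(Q,m)$ consists of $Q$ and the rules below.
\begin{itemize}
\item Each lock $\kappa$ has its own copy, marked by a superscript $\kappa$, of the rules
\[
\begin{array}{lll}
y_j\leftarrow\naf\bar y_j\qquad & y_j^+\leftarrow\naf y_j^+,\naf y_j\qquad & w_j\leftarrow\naf\bar w_j,\naf\gamma\\
\bar y_j\leftarrow\naf y_j & y_j^-\leftarrow\naf y_j^-,\naf\bar y_j & \bar w_j\leftarrow\naf w_j,\naf\gamma
\end{array}
\]
for $j\in[m]$, and of $\gamma\leftarrow\naf\gamma,\naf\ok$. Here $\ok$ is the output of the lock's own circuit for $U_m(y,w)\wedge\bigwedge_j(w_j\vee\bar w_j)$. Each gate is a negated disjunction of at most two inputs, written as one atomic rule.
\item Each $i\in I$ has the rules
\[
\begin{array}{lll}
x_i\leftarrow\naf\bar x_i,\naf\gamma^{\pi_{i1}}\qquad & h_i\leftarrow\naf\bar x_i,\naf\gamma^{\beta_{i1}}\qquad & h_i\leftarrow\naf h_i\\
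\bar x_i\leftarrow\naf x_i,\naf\gamma^{\pi_{i0}} & h_i\leftarrow\naf x_i,\naf\gamma^{\beta_{i0}}. &
\end{array}
\]
\end{itemize}
\end{mdef}

The bits $y^\kappa$ choose a formula. The lock $\kappa$ is \emph{open} if $\gamma^\kappa=0$, which requires a solution $w^\kappa$ of that formula. Opening $\pi_{iv}$ permits $x_i=v$. Opening $\beta_{iv}$ rewards that value by deciding $h_i$. The atoms $y_j^\pm$ give different choices of formulas incomparable decided sets, as in Translation~1 of \citet{dvorak11}.

A \emph{configuration} is a pair $(S,x)$, with $S\subseteq K$ and $x\in\{1,0,\un\}^I$, such that $x_i=v\ne\un$ implies $\pi_{iv}\in S$.

\begin{lem}\label{l:models}
Fix a tuple $\vec\varphi=(\varphi_\kappa)_{\kappa\in K}$ of strings of length $m$. For each configuration $(S,x)$ with $\varphi_\kappa\in\Yes_m$ for all $\kappa\in S$, there is a unique partial stable model $M(S,x)$ of $P(Q,m)$ with $y=\vec\varphi$, set of open locks $S$, and inputs $x$. Moreover:
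\begin{enumerate}
\item $M(S,x)$ is computable in polynomial time from the program, $\vec\varphi$, $S$, $x$ and the solutions of the $\varphi_\kappa$ with $\kappa\in S$.
\item If $S\subseteq S'$ and $x\sqsubseteq x'$, then $M(S,x)\sqsubseteq M(S',x')$.
\item If every $\varphi_\kappa$ is in $\Yes_m\cup\No_m$, there are no other partial stable models with $y=\vec\varphi$.
\end{enumerate}
\end{lem}

\subsection{Lower Bound Results}

Let $\af$ capture the partial stable, regular and $L$-stable semantics of $P(Q,m)$. Given $\vec\varphi$, let $L(S,x)$ be the unique complete labelling that restricts to $M(S,x)$. Definition~\ref{d:capture} does not say that comparable models have comparable labellings, so we treat such comparisons as tests that may fail.

\begin{mdef}[Test]
A \emph{test} is a pair of configurations $(S,x)$, $(S',x')$ with $S\subseteq S'$, of one of two kinds.
\begin{itemize}
\item In an \emph{order test}, $x\sqsubseteq x'$, and $x'_i=v$ whenever $x_i=\un$ and $\pi_{iv}\in S'$. It is passed if $L(S,x)\sqsubseteq L(S',x')$.
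\item In a \emph{range test}, $f(x')=1$; $\beta_{iv}\in S'$ iff $x'_i=v$; and $\pi_{i0},\pi_{i1}\notin S'$ whenever $x'_i=\un$. It is passed if $\dec L(S,x)\subseteq\dec L(S',x')$.
\end{itemize}
A test can be applied to any $\vec\varphi$ with $\varphi_\kappa\in\Yes_m$ for all $\kappa\in S'$.
\end{mdef}

When no further lock can be opened, the regular semantics enforces the order tests and the $L$-stable semantics enforces the range tests.

\begin{lem}\label{l:pass}
A test is passed if $\varphi_\kappa\in\Yes_m$ for all $\kappa\in S'$ and $\varphi_\kappa\in\No_m$ for all $\kappa\notin S'$.
\end{lem}

When every lock can be opened, a small SETAF cannot pass all tests.

\begin{lem}\label{l:fail}
For $Q=Q_k$ there is a set $\mathcal T$ of $k^{O(k)}$ tests such that, if $\|\af\|\le k^k/4$, every $\vec\varphi\in\Yes_m^K$ fails some test in $\mathcal T$.
\end{lem}

The idea is that passing the tests makes each argument depend only on the inputs that must be decided for it to be decided. The framework must nevertheless derive the falsity of $c$ from few inputs. The first step of that derivation whose result is not explained by local information yields a small monotone formula of depth four. We exclude this formula by counting, in the manner of the bounds for alternating read-once formulas of \citet{klawe84}.

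By Lemmas~\ref{l:pass} and~\ref{l:fail}, the outcome of a test is sensitive to the satisfiability of formulas outside $S'$. By Lemma~\ref{l:models}, it can be certified without solving those formulas.

\begin{lem}\label{l:transfer}
There is a polynomial $m=m(n)\ge n$ with the following property. Suppose $\af$ captures the partial stable, regular and $L$-stable semantics of $P=P(Q,m)$, and every $\vec\varphi\in\Yes_m^K$ fails some test in a set $\mathcal T$. Then unsatisfiability of formulas of length $n$ has an unambiguous circuit of size polynomial in $\|P\|$, $\|\af\|$ and $|\mathcal T|$.
\end{lem}

The proof uses a hybrid argument \citep{yao82} and the minimax theorem, which plays a similar role in the work of \citet{drucker15} on instance compression. That uniqueness of solutions can collapse the polynomial hierarchy goes back to \citet{hemaspaandra96}. Choosing $k$ so that $k^k$ is a large polynomial in $m$ gives our main result.

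\begin{theo}\label{t:main}
The following statements are equivalent.
\begin{enumerate}
\item Every NLP $P$ has a SETAF of size $\|P\|^{O(1)}$ capturing its partial stable, regular and $L$-stable semantics.
\item Every NLP $P$ has a faithful AAF of size $\|P\|^{O(1)}$.
\item $\coNP\subseteq\UPp$.
\end{enumerate}
Each of them implies that the polynomial hierarchy collapses to its third level.
\end{theo}

Theorems~\ref{t:two} and~\ref{t:main} immediately give a full classification.

\begin{cor}
Assume $\coNP\not\subseteq\UPp$. A set of semantics among the five can be captured simultaneously by polynomial-size SETAFs, for all NLPs, iff it omits at least one of the partial stable, regular and $L$-stable semantics. The same holds for AAFs.
\end{cor}

A stronger assumption gives a stronger bound.

\begin{theo}\label{t:exp}
Assume that, for some $\delta>0$, unsatisfiability has no nondeterministic circuits of size $O(2^{n^\delta})$. Then there are $\varepsilon>0$ and arbitrarily large NLPs $P$ such that every SETAF capturing the partial stable, regular and $L$-stable semantics of $P$ has size greater than $2^{\|P\|^\varepsilon}$.
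\end{theo}

\section{On the Size of Collective Attacks}\label{s:arity}

The core $Q_k$ has positive loops. For atomic programs, auxiliary arguments do remove the exponential cost of the translation of \citet{alcantara24}.

\begin{example}
For $k\ge2$ and $d\ge1$, let $Q_{k,d}$ be the core on $[k]\times[d+1]$ with the rules
\[
c\leftarrow\naf\bar x_{a1},\dots,\naf\bar x_{a,d+1}\qquad(a\in[k]).
\]
Then $P(Q_{k,d},m)$ is an RFALP with at most $d+1$ literals per body. The translation of \citet{alcantara24} has $(d+1)^k$ attacks on $c$, one for each minimal hitting set of the bodies. An auxiliary argument for the negation of $c$ needs only $k$ attacks, one for each rule.
\end{example}

This saving uses attacks as large as the bodies. Attacks with even one argument fewer do not suffice, unless $\coNP\subseteq\UPp$.

\begin{theo}\label{t:arity}
Fix $d\ge1$.
\begin{enumerate}
\item Every atomic program $P$ with at most $d+1$ literals per body has a faithful SETAF of size $O(\|P\|)$ whose attacks have at most $d+1$ members.
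\item The RFALPs with at most $d+1$ literals per body have polynomial-size SETAFs that capture their partial stable, regular and $L$-stable semantics, and whose attacks have at most $d$ members, iff $\coNP\subseteq\UPp$.
\end{enumerate}
\end{theo}

For $d=1$, and assuming $\coNP\not\subseteq\UPp$, this justifies the move from AAFs to SETAFs in terms of size. Programs with two negative literals per body have linear faithful SETAFs, while their faithful AAFs are superpolynomial in the worst case.

\section{Conclusion and Future Works}\label{s:concl}

We have determined when the one-to-one correspondence between NLPs and SETAFs can have polynomial size. Any two of the partial stable, regular and $L$-stable semantics can be captured efficiently, together with the well-founded and stable semantics, and without collective attacks. All three can be captured in polynomial size exactly when $\coNP\subseteq\UPp$.

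The lower bounds rely on Definition~\ref{d:capture}. They make no claim about translations that give one model several complete labellings, or that match only the accepted atoms. They also leave a quantitative gap, since Theorem~\ref{t:exp} gives $2^{\|P\|^\varepsilon}$ for a small $\varepsilon$ and Proposition~\ref{p:collapse} gives $2^{O(|\HB_P|)}$. Another question is which restrictions on positive loops guarantee polynomial faithful SETAFs. Our hard programs have just one nontrivial strongly connected component in their positive dependency graph, and all its cycles pass through a single atom.

\appendix

\section{Proofs of Theorems}\label{s:proofs}

\subsection{Theorems and Proofs from Section~\ref{s:upper}}

De Morgan's laws hold in Kleene's logic. Any circuit whose inputs are arguments can therefore be added to an AAF as an acyclic group of new arguments, with linear overhead. The labels of this group are $\sqsubseteq$-monotone functions of its inputs and are decided when the inputs are. We can impose an equation $a=C$, for a circuit $C$, by making the output of $\neg C$ the only attacker of $a$. An argument attacked only by itself and by $b$ has label $0$ if $b=1$, and label $\un$ otherwise.

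Let $W$ be the well-founded model of $P$, which is computable in polynomial time. Let $X$ be the set of atoms undefined in $W$, and let $n=|X|$. To \emph{fix} the atoms outside $X$, we leave the true ones unattacked and attack the false ones by a new unattacked argument. If $X=\emptyset$, this is already a faithful AAF, so we assume $n\ge1$.

\begin{lem}\label{l:anchor}
Let $\rho$ map the set of partial stable models other than $W$ to itself, with $M\sqsubseteq\rho(M)=\rho(\rho(M))$. Call its fixed points \emph{anchors}. Let $C_1(r)$ and $C_2(r,z)$ be Boolean circuits, where $r$ includes bits $t_x,f_x$ and $z$ includes bits $z_x$ for $x\in X$. Assume the following.
\begin{itemize}
\item The strings $r$ accepted by $C_1$ correspond bijectively to the anchors $R$, with $t_x=1$ iff $R(x)=1$, and $f_x=1$ iff $R(x)=0$.
\item For each such $r$, the strings $z$ accepted by $C_2$ correspond bijectively to the models $M\ne R$ with $\rho(M)=R$, with $z_x=1$ iff $x\in\dec M$.
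\end{itemize}
From $W$, $C_1$ and $C_2$ one can construct in polynomial time an AAF capturing the four semantics other than the regular one. It is faithful if all anchors are regular.
\end{lem}

\begin{proof}
Fix the atoms outside $X$. For each bit of $r$, take arguments $r_i,\bar r_i$ that attack each other and are attacked by an argument $\gamma$. For each bit of $z$, take two arguments $z_j,\bar z_j$, called \emph{rails}. Push the negations of $C_2$ to its inputs and read $\bar z_j$ for $\neg z_j$. Add the circuits
\[
\clash=\bigvee_j(z_j\wedge\bar z_j),\qquad
\ok=\bigwedge_i(r_i\vee\bar r_i)\wedge C_1\wedge\Bigl(\clash\vee\bigl(C_2\wedge\bigwedge_j(z_j\vee\bar z_j)\bigr)\Bigr).
\]
Let $\gamma$ be attacked by itself and $\ok$. Let a new argument $\omega$ be attacked by itself and $\clash$. For each rail $v$, impose
\[
v=\bigl(\ok\wedge(v\vee\clash)\bigr)\vee\omega.
\]
There are three kinds of complete labellings of this part.

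\begin{enumerate}
\item $\ok\ne1$. Then $\gamma=\un$, so no $r_i$ or $\bar r_i$ is $1$, and hence none is $0$. No rail is $1$, so $\omega=\un$ and all rails are $\un$.
\item $\ok=1$ and $\clash=1$. Then $\gamma=\omega=0$, the string $r$ is total and accepted by $C_1$, and all rails are $1$.
\item $\ok=1$ and $\clash\ne1$. Then $\gamma=0$, $\omega=\un$, and $r$ is total and accepted by $C_1$. In each pair of rails one is $1$ and the other is $\un$, and the string $z$ so described is accepted by $C_2$.
\end{enumerate}
Conversely, each assignment just described satisfies the equations and determines all gates.

For each $x\in X$, add a cycle of attacks $x\to x'\to x''\to x$. Let $t_x\wedge z_x$ attack $x''$, and let $f_x\wedge z_x$ attack $x$. If one of these two gates is $1$, the other is $0$. The cycle $(x,x',x'')$ is then labelled $(1,0,0)$ in the first case and $(0,1,0)$ in the second. If neither gate is $1$, no member of the cycle is $1$: the other two members would be $0$, and its predecessor would have no attacker labelled $1$. The whole cycle is then $\un$.

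So the first kind gives one labelling $L_W$ restricting to $W$. The second gives one labelling $L_R$ for each anchor $R$, and the third gives one labelling $L_M$ for each other model $M$. This captures the partial stable semantics. If $W$ is the only partial stable model, all five semantics are captured, so suppose it is not.

By monotonicity, $L_W\sqsubseteq L_M\sqsubseteq L_{\rho(M)}$ for every $M\ne W$. Labellings of distinct anchors disagree on a bit of $r$. Hence $L_W$ is grounded, and the preferred labellings are exactly those of the anchors. The undecided arguments of $L_R$ are exactly the members of the cycles of the atoms undefined in $R$. Every model lies below an anchor, so all regular, stable and $L$-stable models are anchors. It follows that $L_R$ is stable iff $R$ is stable, and semi-stable iff $R$ is $L$-stable. If all anchors are regular, the preferred labellings also match the regular models.
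\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
\emph{Leaving out the $L$-stable semantics.} Definition~\ref{d:nlp} gives a polynomial-size circuit for $\Omega_P$. Take the atoms as arguments and impose $M=\Omega_P(M)$. Restriction is then a $\sqsubseteq$-isomorphism from complete labellings to partial stable models, and a labelling is total iff its restriction is. Unrolling derivations in this way is a known device; see \citet{lehtonen23}.

\medskip
\emph{Leaving out the regular semantics.} Apply Lemma~\ref{l:anchor} with $\rho$ the identity. The circuit $C_1$ checks that the bits $t_x,f_x$ describe an interpretation $R$ with $\Omega_P(R)=R\ne W$, and $C_2$ rejects everything.

\medskip
\emph{Leaving out the partial stable semantics.} Let $\alpha,\alpha'$ range over interpretations above $W$. Call $\alpha$ \emph{admissible} if $\alpha\sqsubseteq\Omega_P(\alpha)$. This condition holds automatically outside $X$. Every partial stable model is admissible, and every admissible $\alpha$ lies below a partial stable model. So the well-founded, regular, stable and $L$-stable models are the admissible interpretations that are, respectively, least, maximal, total, and of maximal decided set.

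A \emph{literal} is $x$ or $\bar x$ with $x\in X$. We put $\alpha(\bar x)=\neg\alpha(x)$ and write $\bar\lambda$ for the opposite of a literal $\lambda$. For $x\in X$, take a circuit for
\[
(x\wedge\Omega_P(\alpha)(x))\vee(\bar x\wedge\neg\Omega_P(\alpha)(x))\vee(x\wedge\bar x)
\]
and push its negations to the literals. As a function of $2n$ independent Boolean inputs it is not constant, so we can eliminate its constants. The result is a polynomial-size circuit $C_x$ of $\wedge$ and $\vee$ gates. When the literals with value $1$ are read as true and the others as false, $C_x$ accepts $\alpha$ iff $\Omega_P(\alpha)(x)=\alpha(x)\ne\un$. Thus $\alpha$ is admissible iff $C_x$ accepts it for every decided $x\in X$.

Let $\lev\alpha=|X\cap\dec\alpha|$. Let $\pos_x\alpha$ be $n+\lev\alpha$ if $x$ is decided, and $\lev\alpha$ otherwise.

The AAF has a self-attacking argument $\omega$ and is built from \emph{signals}, which are pairs of arguments $g,\hat g$.
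\begin{itemize}
\item In $g=\mathrm{OR}(a_1,\dots,a_p)$, the argument $\hat g$ is attacked by $\omega,a_1,\dots,a_p$, and $g$ is attacked by $\hat g$.
\item In $g=\mathrm{AND}(g_1,\dots,g_p)$, where the $g_i$ are signals, $g$ is attacked by $\hat g_1,\dots,\hat g_p$, and $\hat g$ is attacked by $g$.
\end{itemize}
We always have $\hat g=\neg g$. A signal \emph{fires}, meaning $g=1$, iff some input (for OR) or every input (for AND) is $1$. If $\omega=\un$, a signal that does not fire is $\un$.

Fix the atoms outside $X$, take the literals as arguments, and add the following for each $x\in X$.
\begin{itemize}
\item A signal $d_x=\mathrm{OR}(x,\bar x)$, and signals $m_{x,j}$ for $j\in[2n]$ that fire iff $\pos_x\alpha\ge j$. The latter are computed from the signals $d_{x'}$ by polynomial-size monotone circuits for threshold functions.
\item For each literal $\lambda$, arguments $\lambda^x_1,\dots,\lambda^x_{2n}$. We put $\lambda^x_0=\lambda$, and $\lambda^x_j$ is attacked by $\bar\lambda^x_{j-1}$ and $\hat m_{x,j}$.
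\item For $\ell=n,\dots,1$, a \emph{block} $(x,\ell)$. This is a copy of $C_x$ made of signals, with output $o_{x,\ell}$, in which the input $\lambda$ is replaced by $\mathrm{OR}(\lambda^x_{n+\ell},o_{x,\ell+1})$. For $\ell=n$ the second input is omitted.
\item Attacks between $x$ and $\bar x$ in both directions, and from $\hat o_{x,1}$ to both.
\end{itemize}
Finally, $\omega$ is also attacked by the AND of all $d_x$ and $o_{x,1}$. Apart from the literals and $\omega$ the framework is acyclic, so their labels determine all the others.

Suppose $\omega=\un$. Then $\hat o_{x,1}\ne1$, so in a complete labelling $\bar x=\neg x$, and the literals describe some $\alpha$. By induction on $j$,
\begin{equation}\label{e:ladder}
\lambda^x_j=
\begin{cases}
\alpha(\lambda)&\text{if }j\le\pos_x\alpha,\\
\alpha(\lambda)\wedge\un&\text{if }j=\pos_x\alpha+1,\\
\un&\text{otherwise.}
\end{cases}
\end{equation}
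Hence nothing fires in block $(x,\ell)$ if $x$ is undecided or $\ell>\lev\alpha$. If $x$ is decided, block $(x,\lev\alpha)$ evaluates $C_x$ on $\alpha$. If it accepts, every signal of the blocks with smaller $\ell$ fires. If it rejects, those blocks repeat the same evaluation. So $o_{x,1}$ fires iff $C_x$ accepts $\alpha$. The equations of $x$ and $\bar x$ hold iff $x$ is undecided or $o_{x,1}$ fires. Together with the equation of $\omega$, they say that $\alpha$ is admissible and not total.

If $\omega=0$, all $d_x$ and $o_{x,1}$ fire. Then $\alpha$ is total, and the same evaluation shows that it is admissible. Conversely, each total admissible $\alpha$ gives a complete labelling with $\omega=0$, and this labelling is total.

The complete labellings are thus the labellings $L_\alpha$, one for each admissible $\alpha$. By monotonicity, $L_\alpha\sqsubseteq L_{\alpha'}$ iff $\alpha\sqsubseteq\alpha'$. This captures the well-founded, regular and stable semantics. For the $L$-stable semantics, it suffices to show that
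\[
\dec\alpha\subsetneq\dec\alpha'\quad\text{iff}\quad\dec L_\alpha\subsetneq\dec L_{\alpha'}.
\]
This is clear if $\alpha$ or $\alpha'$ is total, so suppose neither is.

Assume $\dec\alpha\subsetneq\dec\alpha'$. The signals $d_x$ and the threshold signals that fire for $\alpha$ also fire for $\alpha'$. Since $\pos_x\alpha'\ge\pos_x\alpha+1$, equation \eqref{e:ladder} shows that each $\lambda^x_j$ decided for $\alpha$ is decided for $\alpha'$. If a signal of block $(x,\ell)$ fires for $\alpha$, then $x$ is decided and $\ell\le\lev\alpha<\lev\alpha'$, so the whole block fires for $\alpha'$. Hence $\dec L_\alpha\subsetneq\dec L_{\alpha'}$.

Conversely, $\dec L_\alpha\subsetneq\dec L_{\alpha'}$ gives $\dec\alpha\subseteq\dec\alpha'$ and $\alpha\ne\alpha'$. If these two decided sets were equal, some literal would have $\alpha(\lambda)=0$ and $\alpha'(\lambda)=1$. Take any $x\in X$ and $j=\pos_x\alpha+1\le2n$. By \eqref{e:ladder}, $\lambda^x_j$ would be decided in $L_\alpha$ and not in $L_{\alpha'}$, a contradiction.
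\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:collapse}]
In Lemma~\ref{l:anchor}, let $\rho(M)$ be the lexicographically first regular model above $M$. All anchors are then regular. A model $M$ is determined by $\rho(M)$ and $\dec M$, so truth tables give $C_1$ and $C_2$ of size $2^{O(n)}$ with no further input bits.

With $P$ as part of the input, the two conditions to be checked are in the polynomial hierarchy. If $\coNP\subseteq\UPp$, the hierarchy is contained in $\coNP/\mathrm{poly}$, and hence in $\UPp$. We then take unambiguous circuits of polynomial size and append their guesses to $r$ and $z$. Unambiguity gives the required bijections.
\end{proof}

\subsection{Theorems and Proofs from Section~\ref{s:lower}}

\begin{proof}[Proof of Lemma~\ref{l:models}]
The rules outside the core are atomic and contain no core atom, and no core atom is negated. So a partial stable model consists of an assignment in which each non-core atom equals the disjunction of its bodies, together with the resulting least model of the core. We solve these equations with $y=\vec\varphi$.

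The atom $y_j^+$ is $0$ if $y_j=1$, and is $\un$ otherwise. Symmetrically, $y_j^-$ is $0$ if $y_j=0$, and is $\un$ otherwise. The atom $\gamma$ is $0$ if $\ok=1$, and is $\un$ otherwise.

If $\gamma=\un$, no $w_j$ or $\bar w_j$ is $1$, so all are $\un$. This closed state is a solution whatever the formula is, because it gives $\ok\ne1$. If $\gamma=0$, then $w$ is total and solves the formula. Each solution gives one open state, in which $w$, $\bar w$, $\gamma$ and all gates are decided. The closed state lies below every open state.

The pair $(x_i,\bar x_i)$ can always be $(\un,\un)$. It can be $(v,\neg v)$ with $v\in\{0,1\}$ iff $\pi_{iv}$ is open, and it has no other solution. The atom $h_i$ is $1$ if $x_i=v\ne\un$ and $\beta_{iv}$ is open, and is $\un$ otherwise. Finally, the least model of the core is a $\sqsubseteq$-monotone function of $x$, computable in polynomial time. All claims follow.
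\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pass}]
For an order test, take a preferred labelling $L^*\sqsupseteq L(S,x)$. Its restriction $M^*$ is regular and lies above $M(S,x)$, so it has $y=\vec\varphi$. By Lemma~\ref{l:models}, $M^*=M(S^*,x^*)$ with $S^*\subseteq S'$ and $x\sqsubseteq x^*$. The condition on the locks $\pi_{iv}$ gives $x^*\sqsubseteq x'$. Hence $M^*\sqsubseteq M(S',x')$, and equality holds because $M^*$ is regular. Restriction is injective, so $L^*=L(S',x')$.

For a range test, take a semi-stable labelling $L^*$ with $\dec L(S,x)\subseteq\dec L^*$. Its restriction $M^*$ is $L$-stable. It decides every atom $y_j^\pm$ that $M(S,x)$ decides, so it has $y=\vec\varphi$. Again $M^*=M(S^*,x^*)$ with $S^*\subseteq S'$.

We claim that $\dec M^*\subseteq\dec M(S',x')$. On the locks this follows from $S^*\subseteq S'$. If $x'_i=\un$, no lock of $i$ is in $S'$, so $M^*$ decides none of $x_i,\bar x_i,h_i$. If $x'_i\ne\un$, then $M(S',x')$ decides all three. It also decides all core atoms, because $f(x')=1$. This proves the claim.

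Since $M^*$ is $L$-stable, the two decided sets are equal. The atoms $\gamma^\kappa$ give $S^*=S'$. If $x'_i=v\ne\un$, then $h_i$ is decided in $M^*$ and $\beta_{i,1-v}\notin S'$, so $x^*_i=v$. Thus $M^*=M(S',x')$, and $L^*=L(S',x')$.
\end{proof}

The next lemma applies to any core. For $Z\subseteq I$, let $x^Z$ be $0$ on $Z$ and $1$ elsewhere. Call $Z$ \emph{safe} if $f(x^Z)=1$. As $f$ is monotone for $0<\un<1$, subsets of safe sets are safe, and $f(x)=0$ whenever $x$ is $0$ on an unsafe set. Whether $f(x)=1$ depends only on the set of inputs with value $1$.

Let $\mathcal V$ and $\mathcal Z$ be families of safe sets, where $\mathcal V$ contains $\emptyset$ and all singletons. A \emph{clause} is a subset of $\mathcal V$, and a subset of $I$ \emph{satisfies} the clause if it includes one of the members of the clause. A \emph{condition} is a set of clauses, and it is satisfied when all its clauses are.

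\begin{lem}\label{l:local}
There is a set $\mathcal T$ of $O\bigl(|I|^2|\mathcal V|(|\mathcal V|+|\mathcal Z|)\bigr)$ tests, depending only on the core, $\mathcal V$ and $\mathcal Z$, with the following property. Let $\|\af\|=s$, let all attacks have at most $d$ members, where $d\ge1$, and suppose some $\vec\varphi\in\Yes_m^K$ passes all tests in $\mathcal T$. Then there are at most $s$ \emph{exceptional} subsets of $I$, none of them in $\mathcal V$, and at most $s$ conditions, such that:
\begin{enumerate}
\item each condition has at most $s$ clauses, each with at most $d$ members;
\item no $Z\in\mathcal Z$ satisfies any of the conditions;
\item every unsafe $A\subsetneq I$ that includes no exceptional set satisfies one of the conditions.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The tests.} Order $I$, and let $I_\ell$ consist of its first $\ell$ elements. Let $\mathcal D$ be the family of sets $V\cup(Z\cap I_\ell)$, where $V\in\mathcal V$, $Z\in\mathcal V\cup\mathcal Z$, $V\subseteq Z$ and $0\le\ell\le|I|$. All these sets are safe. We use four kinds of labellings $L(S,x)$.
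\begin{itemize}
\item $E_j$ has $S=\{\pi_{j0}\}$, $x_j=0$, and all other inputs $\un$.
\item $G_i$ has $S=\{\pi_{j0}\mid j\ne i\}$, $x_i=\un$, and all other inputs $0$.
\item $T_Z$ has $S=K$ and $x=x^Z$.
\item $H_{Z,i}$, for $i\in Z\in\mathcal D$, has $x_i=\un$, $x_j=x^Z_j$ for $j\ne i$, and $S=\{\pi_{j0},\pi_{j1},\beta_{j,x_j}\mid j\ne i\}$. Here $f(x)=1$, because $Z$ is safe.
\end{itemize}
We choose $\mathcal T$ so that passing it implies
\begin{align}
E_j&\sqsubseteq G_i\quad(j\ne i),& E_j&\sqsubseteq T_{\{j\}},\label{e:t1}\\
\dec G_i&\subseteq\dec H_{Z,i},& H_{Z,i}&\sqsubseteq T_Z,\quad H_{Z,i}\sqsubseteq T_{Z\setminus\{i\}}\quad(i\in Z\in\mathcal D).\label{e:t2}
\end{align}
The first relation in \eqref{e:t1} is an order test, and the first in \eqref{e:t2} is a range test. Each remaining relation has the form $L(S,x)\sqsubseteq L(K,x')$, where $x'\sqsupseteq x$ is total and $S$ has no lock of an input undecided in $x$. It follows from two order tests through the configuration $(S\cup\{\pi_{i,x'_i}\mid x_i=\un\},x')$. The number of tests is as claimed.

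\medskip
\emph{Local values.} For an argument $g$, let $V_g=\{i\in I\mid g\notin\dec G_i\}$. Call $g$ \emph{small} if $V_g\in\mathcal V$, and in that case put $\val g=T_{V_g}(g)$. The exceptional sets are the sets $V_g$ of the other arguments.

If $i\notin V_g$ and $i\in Z\in\mathcal D$, then \eqref{e:t2} shows that $g$ is decided in $H_{Z,i}$, and hence $T_Z(g)=T_{Z\setminus\{i\}}(g)$. Applying this along the sets $V_g\cup(Z\cap I_\ell)$ for $\ell=|I|,\dots,0$, we obtain
\begin{equation}\label{e:val}
T_Z(g)=\val g\qquad\text{if $g$ is small and }V_g\subseteq Z\in\mathcal V\cup\mathcal Z.
\end{equation}

\emph{The conditions.} For each small $g$, we form the following conditions.
\begin{enumerate}
\item[(a)] If $\val g\ne1$, we form one condition. It has the clause $\{V_g\}$ and, for each $\mathcal B\in\att(g)$, the clause $\{V_{g'}\mid g'\in\mathcal B,\ g'\text{ small},\ \val g'=0\}$.
\item[(b)] If $\val g\ne0$, we form one condition for each $\mathcal B\in\att(g)$ whose members $g'$ are all small with $\val g'=1$. It has the clause $\{V_g\}$ and the clauses $\{V_{g'}\}$ for $g'\in\mathcal B$.
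\end{enumerate}
There is at most one condition per argument and one per attack, so there are at most $s$ in all, and item~1 holds.

Suppose $Z\in\mathcal Z$ satisfies a condition of type (a). By \eqref{e:val}, every attack on $g$ has a member labelled $0$ by $T_Z$, while $T_Z(g)\ne1$. For type (b), some attack on $g$ has all its members labelled $1$, while $T_Z(g)\ne0$. Both contradict the completeness of $T_Z$. This proves item~2.

\medskip
\emph{Deriving the falsity of $c$.} Let $A$ be as in item~3. By \eqref{e:t1}, the labellings $E_j$ with $j\in A$ lie below $G_i$ for every $i\notin A$. Since $A\ne I$, they have a least upper bound $J_0$. From $E_j=\Gamma(E_j)\sqsubseteq\Gamma(J_0)$ we get $J_0\sqsubseteq\Gamma(J_0)$. So the labellings $J_{\ell+1}=\Gamma(J_\ell)$ increase to a complete labelling $J$, and $J\sqsubseteq G_i$ for every $i\notin A$. Consequently, every $g\in\dec J$ has $V_g\subseteq A$, and is therefore small.

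If $g\in\dec J_0$, then $g\in\dec E_j$ for some $j\in A$. By \eqref{e:t1} we have $V_g\subseteq\{j\}$, and by \eqref{e:t1} and \eqref{e:val},
\[
J(g)=E_j(g)=T_{\{j\}}(g)=\val g.
\]
On the other hand, $J$ restricts to a partial stable model whose inputs are $0$ on the unsafe set $A$. So $J(c)=0$, whereas $\val c=1$ because $V_c\in\mathcal V$ is safe.

There is thus a least $\ell$ such that some $g\in\dec J_{\ell+1}$ has $J(g)\ne\val g$. Every $g'\in\dec J_\ell$ has $J_\ell(g')=\val g'$ and $V_{g'}\subseteq A$. If $J(g)=1$, every attack on $g$ has a member labelled $0$ by $J_\ell$, so $A$ satisfies the condition of type (a) for $g$. If $J(g)=0$, some attack on $g$ has all its members labelled $1$ by $J_\ell$, so $A$ satisfies a condition of type (b). This proves item~3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:fail}]
Let $\mathcal V$ consist of all subsets of $I$ with fewer than $k$ elements. Each of them avoids some first coordinate $a$, and so is safe. Let $\mathcal Z$ consist of the sets
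\[
Z_{a,\eta}=I\setminus\{(a,b,\eta(b),t)\mid b\in[2k],\ t\in[k]\},\qquad a\in[k^2],\quad\eta:[2k]\to[k^2].
\]
These are safe by the formula for $f$. Both families have $k^{O(k)}$ members, so Lemma~\ref{l:local} gives $k^{O(k)}$ tests. Suppose some $\vec\varphi\in\Yes_m^K$ passes them all, and $s=\|\af\|\le k^k/4$.

Choose $b(a)\in[2k]$ and $t(a,e)\in[k]$ uniformly and independently, and let
\[
A=\{(a,b(a),e,t(a,e))\mid a,e\in[k^2]\}.
\]
This is an unsafe proper subset of $I$, and it includes a given set $V$ with probability at most $k^{-|V|}$. Exceptional sets have at least $k$ elements, so $A$ includes none of them with probability at least $3/4$. Hence some single condition $\Phi$ is satisfied by $A$ with probability at least
\[
\frac{3}{4s}\ge3k^{-k}>2^{-k^2}.
\]
If each $b(a)$ took at most $k$ of its $2k$ values among the sets $A$ satisfying $\Phi$, this probability would be at most $2^{-k^2}$. So we can fix an $a$ for which $b(a)$ takes more than $k$ values among those sets.

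Now choose $\eta$ uniformly, and consider a clause of $\Phi$. For each of those values $b$, the clause has a member $V^b$ included in a set $A$ with $b(a)=b$. All elements of $V^b$ with first coordinate $a$ have second coordinate $b$. So the event $V^b\not\subseteq Z_{a,\eta}$ depends only on $\eta(b)$, and its probability is at most $|V^b|/k^2<1/k$. These events are independent for different $b$. Therefore $Z_{a,\eta}$ violates the clause with probability less than $k^{-k}$.

Since $\Phi$ has at most $k^k/4$ clauses, some $Z_{a,\eta}$ satisfies $\Phi$. This contradicts item~2 of Lemma~\ref{l:local}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:transfer}]
We first separate $\No_m$ from $\Yes_m$. A \emph{probe} $D$ consists of a test in $\mathcal T$, a lock $\kappa\notin S'$, and formulas for all the other locks, those for $S'$ being in $\Yes_m$. For $\varphi\in\{0,1\}^m$, let $D(\varphi)=1$ if the test fails when $\varphi_\kappa=\varphi$, and $D(\varphi)=0$ otherwise. This is defined for every $\varphi$, since $\kappa$ is closed in both models of the test.

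Let $\mu$ and $\nu$ be distributions on $\Yes_m$ and $\No_m$, and let $\Delta=1/(|\mathcal T||K|)$. Draw all formulas independently from $\mu$. Some fixed test in $\mathcal T$ then fails with probability at least $1/|\mathcal T|$. For the locks outside its set $S'$, replace $\mu$ by $\nu$ one lock at a time. By Lemma~\ref{l:pass}, the probability of failure ends at $0$, so some replacement lowers it by at least $\Delta$. Fixing the other formulas by averaging, we obtain a probe with
\[
\mathbb E_{\varphi\sim\mu}D(\varphi)-\mathbb E_{\varphi\sim\nu}D(\varphi)\ge\Delta.
\]

Consider the finite zero-sum game in which one player picks a probe $D$, the other picks $(\varphi^+,\varphi^-)\in\Yes_m\times\No_m$, and the payoff is $D(\varphi^+)-D(\varphi^-)$. The expected payoff depends only on the two marginals of the second player's strategy. By the minimax theorem, there is a distribution on probes such that $p(\varphi)=\mathbb E_D\,D(\varphi)$ satisfies $p(\varphi^+)-p(\varphi^-)\ge\Delta$ for all such pairs.

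By Hoeffding's inequality and a union bound, there is a list of $O(m/\Delta^2)$ probes whose average differs from $p(\varphi)$ by less than $\Delta/2$ for every $\varphi\in\{0,1\}^m$. So there is an integer $\theta$ such that fewer than $\theta$ probes of the list have value $1$ on each member of $\No_m$, and at least $\theta$ have value $1$ on each member of $\Yes_m$.

We hardwire into a circuit the SETAF $\af$, the number $\theta$, the list, and the solutions of the formulas on $S'$ in each probe. On input $\varphi$, the circuit computes the two partial stable models of each probe by Lemma~\ref{l:models}. It guesses a labelling for each model, in a fixed binary encoding, and verifies that the labelling is complete and restricts to the model. Since $\af$ captures the partial stable semantics, exactly one guess passes this verification, whatever $\varphi$ is. The circuit then accepts iff fewer than $\theta$ tests fail. It is unambiguous on all inputs, accepts $\No_m$, rejects $\Yes_m$, and has polynomial size.

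Finally, repeat the reduction of \citet{valiant86} $O(n^2)$ times and fix random bits that work for all inputs of length $n$. This gives a polynomial-size circuit mapping a formula $\psi$ of length $n$ to a list of formulas of a common polynomial length $m(n)$. If $\psi$ is unsatisfiable, all of them are in $\No_m$. Otherwise at least one is in $\Yes_m$. So $\psi$ is unsatisfiable iff our circuit accepts every formula of the list. A conjunction of unambiguous circuits with separate guesses is unambiguous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Item~3 implies item~2 by Proposition~\ref{p:collapse}, and item~2 trivially implies item~1.

Assume item~1. Since $\|P(Q_k,m)\|\le(km)^{O(1)}$, there is a constant $C$ such that $P(Q_k,m)$ has a SETAF of size at most $(km)^C$ capturing the three semantics. For large $n$, let $m=m(n)$, and let $k$ be least with $k^k\ge4m^{2C}$. Then $2\le k\le m$, so $(km)^C\le k^k/4$. Also $k^k\le3k(k-1)^{k-1}\le12m^{2C+1}$.

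Lemma~\ref{l:fail} therefore applies, with $|\mathcal T|=k^{O(k)}=m^{O(1)}$. By Lemma~\ref{l:transfer}, unsatisfiability has unambiguous circuits of polynomial size. As it is $\coNP$-complete, item~3 follows. The last statement follows from $\UPp\subseteq\NPp$ and the result of \citet{yap83}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
Suppose that, for every $\varepsilon>0$, all sufficiently large programs $P$ have such a SETAF of size at most $2^{\|P\|^\varepsilon}$. Fix $C$ with $\|P(Q_k,m)\|\le m^C$ for $2\le k\le m$. Given $0<\zeta<1$, take $k=\lceil m^\zeta\rceil$ and $\varepsilon=\zeta/C$. For large $m$, the SETAF for $P(Q_k,m)$ has size at most $2^k\le k^k/4$. By Lemmas~\ref{l:fail} and~\ref{l:transfer}, unsatisfiability has nondeterministic circuits of size $2^{O(m^\zeta\log m)}$, where $m=m(n)$. For small enough $\zeta$ this is $O(2^{n^\delta})$, contrary to the assumption.
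\end{proof}

\subsection{Theorems and Proofs from Section~\ref{s:arity}}

\begin{proof}[Proof of Theorem~\ref{t:arity}]
\emph{Item 1.} Take an unattacked argument $\top$ and, for each atom $c$, two arguments $c$ and $c^*$. The only attack on $c$ is $\{c^*\}$. Each rule $c\leftarrow\naf b_1,\dots,\naf b_q$ gives the attack $\{b_1^*,\dots,b_q^*\}$ on $c^*$, or the attack $\{\top\}$ if $q=0$.

A labelling is complete iff $\top=1$ and, for every atom $c$, we have $c^*=\neg c$ and $c$ equals the disjunction of its bodies. For an atomic program, the last condition says that the restriction is a partial stable model. Since $c^*=\neg c$, restriction preserves and reflects $\sqsubseteq$, totality and inclusion of decided sets. The SETAF is thus faithful.

\medskip
\emph{Item 2.} If $\coNP\subseteq\UPp$, use Proposition~\ref{p:collapse}. For the converse, consider the core $Q_{k,d}$. A set is safe iff it is disjoint from some row $\{a\}\times[d+1]$. Apply Lemma~\ref{l:local} with $\mathcal V=\mathcal Z$ the family of all safe sets. This gives $2^{O(k)}$ tests. Suppose some $\vec\varphi\in\Yes_m^K$ passes them all, for a SETAF of size $s$ whose attacks have at most $d$ members.

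There are $(d+1)^k$ sets $A$ with exactly one element in each row. They are unsafe, and all their proper subsets are safe. So such a set includes an exceptional set only if it is itself exceptional. All but at most $s$ of them therefore satisfy one of the conditions.

Fix a condition and a row. The complement of the row is in $\mathcal Z$, so it violates some clause of the condition. Each of the at most $d$ members of that clause meets the row. A set $A$ satisfying the condition includes one of these members, which leaves at most $d$ choices for its element in the row. Each condition is thus satisfied by at most $d^k$ of the sets $A$, and
\[
(d+1)^k\le s+sd^k\le2sd^k.
\]
Consequently, if $s<\frac12(1+1/d)^k$, every $\vec\varphi\in\Yes_m^K$ fails one of the tests.

If the RFALPs $P(Q_{k,d},m)$ have such SETAFs of size $(km)^{O(1)}$, this last inequality holds for some $k=O(\log m)$. There are then $m^{O(1)}$ tests, and Lemma~\ref{l:transfer} gives $\coNP\subseteq\UPp$.
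\end{proof}

\end{document}
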